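\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\game}{\mathcal G}
\newcommand{\VMin}{V_{\mathrm{Min}}}
\newcommand{\VMax}{V_{\mathrm{Max}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Contracted value iteration: Solving sparse random bipartite mean-payoff games with Gaussian weights exactly in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Contracted value iteration for random mean-payoff games}
\institute{}
\maketitle

\begin{abstract}
We consider mean-payoff games on random bipartite graphs with $n$ vertices per player and fixed out-degree $d\geq2$. The weights are independent Gaussians or, more generally, follow a positive, even, log-concave density whose logarithmic derivative is continuous and grows at most linearly. We give a deterministic algorithm which, with probability $1-o(1)$ over the game, finds the exact value and optimal strategies in $n(\log n)^{O(1)}$ arithmetic operations. It therefore decides every threshold, including the critical threshold zero, where each player wins with probability tending to $1/2$.

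The analysis rests on an exact formula, valid for every $n$, for the law of the discounted values and optimal strategies. We also deduce that in this model the positive path iteration of Cadilhac, Casares and Ohlmann, run on both the game and its dual, finds the winner in $\sqrt n(\log n)^{O(1)}$ iterations with probability $1-o(1)$.
\end{abstract}

\section{Introduction}

\paragraph{Mean-payoff and energy games.}
Two players, Min and Max, build an infinite path in a finite weighted graph, each choosing the next edge at the vertices they own. The outcome of a mean-payoff game is the long-run average weight, and that of an energy game is the supremum of the partial sums. Optimal positional strategies exist~\cite{EM79}, and Min can keep the energy finite exactly when the mean-payoff value is at most zero~\cite{BCDGR11}.

The worst-case complexity of these games has recently dropped to quasipolynomial~\cite{OpenAI26} and then to strongly polynomial; see~\cite{Comin26} for an account of the latter result, also due to OpenAI. The exponents are large. Building on work of Hajiaghayi and Mittal, Comin~\cite{Comin26} obtains $O(m+n^{58.70})$ operations for $n$ vertices and $m$ edges. Such bounds do not explain why large games are solved quickly in practice.

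\paragraph{Typical instances.}
Cadilhac, Casares and Ohlmann~\cite{CCO25} ask which mechanisms make a solver efficient. They describe fast solvers~\cite{Schewe08,BDM20} as sequences of potential reductions~\cite{GKK88}, and extract their common core, the positive path iteration (PPI). Their sparse benchmark for energy games consists of random bipartite graphs of out-degree $2$. Bipartiteness is imposed to exclude cycles controlled by one player, which make random games easy. The evidence of efficiency on this benchmark is experimental. They also ask whether the increasing-discount algorithm of Loff and Skomra~\cite{LS24} can be expressed in their framework.

The known probabilistic results give polynomial bounds. Mean-payoff games have polynomial smoothed complexity on ergodic graphs~\cite{LS24}, and indeed on all graphs~\cite{ACL26,LS26}. There are also average-case results for distributions with a flip symmetry~\cite{ABG14} and for random parity games~\cite{CT20}. One-player random games of out-degree $2$ were studied experimentally by Madani~\cite{Madani02}. To our knowledge, no near-linear bound was known for computing the value or optimal strategies of sparse random games.

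\subsubsection*{Contributions.}
We study random bipartite games with $n$ vertices per player, fixed out-degree $d\geq2$, and independent weights from an \emph{admissible} density, such as the Gaussian or logistic one (Section~\ref{sec:prelim}). We count arithmetic operations and comparisons on real numbers, and $\Ot$ hides powers of $\log n$.

\paragraph{(1) A near-linear exact algorithm.}
We introduce \emph{contracted value iteration}. With probability $1-o(1)$, it returns the value, optimal strategies and a potential certifying them in $\Ot(n)$ operations (Theorem~\ref{thm:main}). This matches the size of the output up to logarithmic factors. No gap between the value and a threshold is assumed.

The algorithm solves discounted games with discount $1-\alpha$ for $\alpha=\frac12,\frac14,\dots$, down to about $n^{-3}$. Ordinary value iteration would spend about $n/\alpha$ operations on each. We prove that halving $\alpha$ changes the comparison between any two edges at a vertex by only $\eps=\Ot(\sqrt\alpha)$ (Theorem~\ref{thm:stability}). So only about $\eps n$ vertices are left with a choice. Once the forced moves are contracted, an edge stands for about $1/\eps$ moves, and about $\eps/\alpha$ updates per vertex suffice. The phase thus costs about $\eps^2n/\alpha=\Ot(n)$ operations.

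\paragraph{(2) The exact law of the solution.}
The discounts we need see far beyond the radius up to which the graph resembles a tree. We replace local arguments by an identity (Theorem~\ref{thm:law}). An explicit change of variables turns the discounted values into \emph{exactly independent} uniform variables. Given the values, the optimal moves form a random mapping with independent images, reweighted by a determinant.

\paragraph{(3) A bound for positive path iteration.}
With probability $1-o(1)$, running PPI on the game and on its dual finds the winner in $\Ot(\sqrt n)$ iterations (Corollary~\ref{cor:ppi}).

\medskip
Our results do not cover uniform or integer weights, or dense graphs. For energy games we compute the winner and a winning strategy, but not the finite energy values.

\paragraph{Borrowed ideas.}
Increasing the discount goes back to Puri~\cite{Puri95} and is used in~\cite{ACL26,LS24,LS26}. Discarding edges on the basis of approximate values is action elimination~\cite{MacQueen67}. Theorem~\ref{thm:law} is a computation of Kac--Rice type~\cite{AW09}, and the determinantal weights in it are those of cycle-rooted spanning forests~\cite{Forman93,Kenyon11}. An asymptotic mean-field theory of random Bellman equations was proposed in~\cite{Stamatescu22}. The appendices use the recursion for random minimax trees~\cite{MS20,Pearl80}, a sliding comparison in the style of~\cite{Weinberger82}, and Nummelin's splitting of Markov chains~\cite{Nummelin78}.

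\section{Preliminaries}\label{sec:prelim}

A \emph{game} $\game$ is a finite sinkless directed graph, possibly with parallel edges, with real weights $w$ and a partition $V=\VMin\cup\VMax$ of its vertices. We write $e=vu$ when $e$ leads from $v$ to $u$. We put $W=\max(1,\max_e|w(e)|)$, and $s_v=1$ on $\VMax$, $s_v=-1$ on $\VMin$. The \emph{best} of several numbers at $v$ is the largest if $v\in\VMax$ and the smallest otherwise. The norm $\|\cdot\|$ is the largest absolute entry, and $\osc x=\max x-\min x$. The \emph{dual} game exchanges the players and negates the weights.

\paragraph{Potentials.}
A potential $\phi:V\to\R$ defines modified weights $w_\phi(e)=w(e)+\phi(u)-\phi(v)$ for $e=vu$. A pair $(\lambda,\phi)$ is a \emph{certificate} if the best modified weight at every vertex equals $\lambda$. Sums of potentials telescope along paths, which gives the following standard fact.

\begin{lemma}[\cite{GKK88}]\label{lem:certificate}
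If $(\lambda,\phi)$ is a certificate, then all mean-payoff values equal $\lambda$, and playing edges of modified weight $\lambda$ is optimal for both players. In the energy game, these edges guarantee Min an outcome at most $\osc\phi$ if $\lambda\leq0$, and guarantee Max the outcome $\infty$ if $\lambda>0$.
\end{lemma}

\paragraph{Discounted games.}
For a discount $\gamma\in(0,1)$ we always write $\alpha=1-\gamma$ and $L=1/\alpha$. Let $B_\gamma y(v)$ be the best of $w(e)+\gamma y(u)$ over the edges $e=vu$. The operator $B_\gamma$ is a $\gamma$-contraction, and its fixed point $x=x_\gamma$ is the vector of \emph{discounted values}~\cite{Shapley53}. In particular $\|y-x\|\leq L\|B_\gamma y-y\|$. For all $v,u\in V$ put
\[
D(v,u)=D_\gamma(v,u)=x(v)-\gamma x(u).
\]
The \emph{slack} of $e=vu$ is $s_v(D(v,u)-w(e))\geq0$. An edge is \emph{optimal} if its slack is zero.

When each vertex $v$ has a single optimal edge, we let $T(v)$ be its target. We identify a partial map $t$ from $V$ to $V$ with the $0/1$ matrix having ones at the positions $(v,t(v))$. Expanding the determinant gives
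\begin{equation}\label{eq:det}
\det(\Id-\gamma t)=\prod_{C\text{ cycle of }t}\bigl(1-\gamma^{|C|}\bigr).
\end{equation}
By multilinearity, a random matrix $M$ with independent rows satisfies $\E\det M=\det\E M$.

\paragraph{Random games.}
A density $f$ on $\R$ is \emph{admissible} if it is positive, even, log-concave and continuously differentiable, and $|(\ln f)'(t)|=O(1+|t|)$. We denote its distribution function by $F$. By log-concavity, $f$ has exponentially small tails, $f/(1-F)$ is nondecreasing, and $f/F$ is nonincreasing.

In the random game $\game(n,d,f)$, each of the two \emph{sides} $\VMin$ and $\VMax$ has $n$ vertices. We write $V^v$ for the side not containing $v$. Every vertex $v$ has $d$ numbered outgoing edges, each with a uniform target in $V^v$ and a weight of density $f$. All these choices are independent.

Throughout, $d\geq2$ and an admissible $f$ are fixed, and $n$ is large. Constants, including exponents of logarithms, may depend on $d$ and $f$ but not on $n$ or $\gamma$. With probability $1-O(1/n)$ we have $W=O(\log n)$.

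\section{Contracted value iteration}\label{sec:algo}

\subsection{Discounted games with few choices}

Consider a game $\mathcal H$ with $2n$ vertices and out-degree at most $d$. Let $Q$ be the set of vertices with at least two outgoing edges. For an edge $e$ leaving $v\in Q$, follow $e$ and then the forced moves until a vertex of $Q$ is reached. If this happens at a vertex other than $v$, let $\ell(e)\geq1$ be the number of edges traversed. In all other cases, and for edges leaving $V\setminus Q$, put $\ell(e)=\infty$.

\begin{lemma}\label{lem:solve}
For $0<\delta\leq1$, the discounted values of $\mathcal H$ can be approximated within $\delta$ in
\[
O\Bigl(\bigl(n+L\textstyle\sum_e1/\ell(e)\bigr)\,\log n\,\log(2LW/\delta)\Bigr)
\]
operations.
\end{lemma}

\begin{proof}
The forced moves form a partial map, so all forced paths and cycles can be evaluated in $O(n)$ operations. In the equation of $v\in Q$, each edge then contributes either a constant or a term $c+\gamma^kx(v')$ with $v'\in Q$. If $v'=v$, replace the term by the constant $c/(1-\gamma^k)$. This preserves the sign of its difference with $x(v)$, so the equation remains valid.

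Let $\ell(v)$ be the least $\ell(e)$ over the edges leaving $v$. Start from the estimate $0$, whose error is at most $LW$. Recompute the estimate of $v\in Q$ from its equation at times $0,\ell(v),2\ell(v),\dots$. By induction, all errors are at most $LW\gamma^t$ when time $t$ begins. Indeed, an update of $v$ at time $t$ leaves an error at most $LW\gamma^{t+\ell(v)}$, which suffices until its next update.

Stop at time $h=\lceil L\rceil\lceil\log_2(LW/\delta)\rceil$. There are at most $\sum_{v\in Q}(1+h/\ell(v))$ updates, which we schedule with a heap. Finally, propagate the estimates backwards along forced moves.\qed
\end{proof}

\subsection{The algorithm}

Put $\alpha_i=2^{-i}$, $\gamma_i=1-\alpha_i$ and $i_{\max}=\lfloor3\log_2n\rfloor$. Phase $i$ of Algorithm~\ref{alg:main} keeps the edges that were nearly optimal in the previous phase. It doubles the tolerance until the solution of this subgame also solves the whole game. The algorithm does not need to know $f$.

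\begin{algorithm}[t]
\caption{Contracted value iteration.}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Game $\game$ with $2n$ vertices
\State $X\gets0$, \ $\eta\gets n^{-5}$
\For{$i=1,\dots,i_{\max}$}
  \State give each edge $e=vu$ the score $w(e)+\gamma_{i-1}X(u)$
  \State $\eps\gets2^{-\lfloor i/2\rfloor}$
  \Repeat
    \State $\mathcal H\gets$ the edges whose score is within $\eps$ of the best at their source
    \State $Y\gets$ the $\gamma_i$-discounted values of $\mathcal H$, within $\alpha_i\eta/2$ \Comment{Lemma~\ref{lem:solve}}
    \State $\eps\gets2\eps$
  \Until{$\|B_{\gamma_i}Y-Y\|\leq\alpha_i\eta$ in $\game$}
  \State $X\gets Y$
\EndFor
\State at each $v$, select an edge $e_v=vu$ with best $w(e_v)+\gamma_{i_{\max}}X(u)$
\If{the selected edges contain exactly one cycle}
  \State $\lambda\gets$ its mean weight; \ $\phi\gets$ a solution of $w_\phi(e_v)=\lambda$, $v\in V$
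  \State \textbf{if} $(\lambda,\phi)$ is a certificate \textbf{then return} $\lambda$, $\phi$, $(e_v)_v$ \label{line:return}
\EndIf
\State solve $\game$ by exhaustive search over positional strategies
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} always returns the mean-payoff values and optimal strategies. Let $d\geq2$ and an admissible $f$ be fixed. On $\game(n,d,f)$, with probability $1-O(1/\log n)$, it stops at line~\ref{line:return} after $\Ot(n)$ operations, with a certificate such that $\osc\phi=\Ot(1)$.
\end{theorem}

\paragraph{Termination and correctness.}
The inner loop stops at the latest when $\mathcal H=\game$. Its test ensures that $\|X-x_{\gamma_i}\|\leq\eta$ after phase $i$. The output is correct by Lemma~\ref{lem:certificate}, or by positional determinacy if the last line is reached. The probabilistic claims are proved in Section~\ref{sec:runtime}.

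\begin{remark}
The random game and its dual have the same law, and almost surely no cycle has sum zero. By Theorem~\ref{thm:main}, each player therefore wins the whole energy game with probability $1/2-o(1)$. In this sense the threshold zero is critical.
\end{remark}

\begin{remark}
Each phase can be viewed as a potential reduction by $Y-X$. For $x=x_\gamma$ we have $w_x(e)=w(e)-D(v,u)+\alpha x(u)$, so the best modified weights of all vertices lie in one interval of length $\alpha\osc x$. By Lemma~\ref{lem:regular} below, this length is $\Ot(2^{-i})$ after phase $i$, with high probability. The reductions treat the two players alike. They are not required to stay below the energy values, so the algorithm is not literally a fast value iteration in the sense of~\cite{CCO25}.
\end{remark}

\section{The solution of a random game and its stability}\label{sec:law}

\subsection{An exact description}

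Fix $\gamma$. Any vector $x\in\R^V$ defines a matrix $D$ as above, and with it
\[
p_v=\frac1n\sum_{u\in V^v}F\bigl(s_vD(v,u)\bigr),\qquad
P(v,u)=\frac{f(D(v,u))}{\sum_{u'\in V^v}f(D(v,u'))}\quad(u\in V^v).
\]
We put $P(v,u)=0$ for $u\notin V^v$, so that $P$ is a stochastic matrix. The number $p_v$ is the probability that a fresh random edge from $v$ would have positive slack.

\begin{theorem}[Exact law]\label{thm:law}
Let $\gamma\in(0,1)$ and let $x=x_\gamma$ in $\game(n,d,f)$. Almost surely each vertex has a single optimal edge, and the following hold for every $n$.
\begin{enumerate}
\item[(i)] The variables $p_v^d$, $v\in V$, are independent and uniform on $(0,1)$.
\item[(ii)] Given $x$, the map $T$ has law
\[
\Pr[T=t\mid x]=\frac{\det(\Id-\gamma t)}{\det(\Id-\gamma P)}\prod_{v}P(v,t(v)).
\]
\item[(iii)] Given $x$ and the optimal edges, the other edges are independent. One that leaves $v$ has target $u\in V^v$ and slack $y>0$ with density proportional to $f(D(v,u)-s_vy)$.
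\end{enumerate}
\end{theorem}

\begin{proof}
At each vertex $v$, fix the number of one edge and its target $t(v)$. Let $\omega\in\R^V$ list the weights of these edges, and set $x=(\Id-\gamma t)^{-1}\omega$, so that $\omega_v=D(v,t(v))$. The fixed point of $B_\gamma$ is unique. Hence the chosen edges are optimal exactly when every other edge $e=vu$ satisfies $s_v(D(v,u)-w(e))\geq0$, and in that case $x=x_\gamma$. Equality has probability zero. Given $x$, these conditions concern each remaining edge separately, which proves (iii).

Each condition at $v$ has probability $p_v$. Changing variables from $\omega$ to $x$, the joint density of the optimal edge numbers, of $T$ and of $x_\gamma$ is
\[
\det(\Id-\gamma t)\prod_v\frac{f(D(v,t(v)))}{n}\,p_v^{d-1}.
\]
Put $g_v=\frac1n\sum_{u\in V^v}f(D(v,u))$. We sum over the edge numbers and over $t$, using multilinearity. The density of $x_\gamma$ is then
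\begin{equation}\label{eq:density}
\det(\Id-\gamma P)\prod_vd\,g_v\,p_v^{d-1},
\end{equation}
and (ii) follows by division.

For (i), consider the map $\Theta:x\mapsto(p_v^d)_v$ from $\R^V$ to $(0,1)^V$. Its Jacobian matrix is $\mathrm{diag}(s_v\,d\,g_v\,p_v^{d-1})\,(\Id-\gamma P)$, whose determinant has absolute value~\eqref{eq:density}. Moreover $\Theta$ is injective. Indeed, let $x\neq x'$ and let $v$ maximise $|x(v)-x'(v)|$. Then $D(v,u)-D'(v,u)$ is nonzero and has the same sign for all $u$, so $p_v\neq p'_v$.

Thus $\Theta(x_\gamma)$ has density $1$ on the image of $\Theta$. The total mass is $1$, so this image has full measure in the cube.\qed
\end{proof}

\subsection{Regularity and fluctuations}

Let $\Lambda$ be a positive integer. We call $D$ \emph{$\Lambda$-regular} if $\|D\|\leq\Lambda$ and there are a vector $b\in[0,1]^V$ and a probability vector $\nu$ such that, entrywise,
\begin{equation}\label{eq:regular}
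P\geq b\,\nu^{\top}\qquad\text{and}\qquad\sum_{0\leq j<\Lambda}P^jb\geq\frac1\Lambda.
\end{equation}
In words, the Markov chain $P$ restarts from $\nu$ with probability $b(v)$ when it is at $v$, and it does so often from every starting point. Regularity implies $\osc x\leq2\Lambda$.

\begin{lemma}[Regularity]\label{lem:regular}
There is $\Lambda=\Ot(1)$ such that, for each $\gamma\in[1/2,1)$, the matrix $D_\gamma$ of $\game(n,d,f)$ is $\Lambda$-regular with probability $1-O(n^{-1/2})$.
\end{lemma}

The proof is in Appendix~\ref{app:regular}. It uses Theorem~\ref{thm:law}(i) to turn the empirical distribution of the values into an approximate solution of a one-dimensional integral equation.

The sensitivity of the solution to the discount is governed by the vector
\[
S=S_\gamma=(\Id-\gamma T)^{-1}x,\qquad\text{that is,}\qquad S(v)=\sum_{j\geq0}\gamma^jx(T^jv).
\]
Regularity immediately gives $\osc S\leq2\Lambda L$. Cancellation between restarts improves this by a square root.

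\begin{lemma}[Fluctuations]\label{lem:fluct}
Let $\Lambda=\Ot(1)$ and $n^{-3}\leq\alpha\leq1/2$. Uniformly over those $x$ for which $D$ is $\Lambda$-regular,
\[
\E[\osc S\mid x]=\Ot(\sqrt L),\qquad
\Pr[T\text{ has at least two cycles}\mid x]=\Ot(\alpha n).
\]
\end{lemma}

The proof is in Appendix~\ref{app:fluct}. The obstacle is a short cycle of $T$, along which the same terms repeat without cancelling. By~\eqref{eq:det}, the determinant in Theorem~\ref{thm:law}(ii) penalises such a cycle by a factor of about $\alpha|C|$, and this compensates for its effect.

\subsection{Changing the discount}

\begin{theorem}[Stability]\label{thm:stability}
In $\game(n,d,f)$, with probability $1-O(1/\log n)$,
\[
\|D_{\gamma_{i+1}}-D_{\gamma_i}\|=\Ot(\sqrt{\alpha_i})\qquad\text{for all }1\leq i<i_{\max}.
\]
\end{theorem}

\begin{proof}
The function $\gamma\mapsto x_\gamma$ is continuous. At each point it equals one of finitely many rational functions $(\Id-\gamma t)^{-1}\omega$, and two distinct ones agree at finitely many points. So it is piecewise rational, and outside a finite set we may differentiate $x=\omega+\gamma Tx$ with the optimal edges held fixed. This gives $\dot x=TS$ and $x+\gamma\dot x=S$. Therefore
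\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm d\gamma}D_\gamma(v,u)=S(Tv)-S(u),
\end{equation}
which is at most $\osc S$ in absolute value.

Take $\Lambda$ from Lemma~\ref{lem:regular}. We claim that, for a small constant $c>0$, if $D$ is $\Lambda$-regular and $\|D'-D\|\leq c\Lambda^{-2}$, then $D'$ is $2\Lambda$-regular. Indeed, $\ln f$ is $O(\Lambda)$-Lipschitz on $[-2\Lambda,2\Lambda]$, so $P'\geq(1-\frac1{2\Lambda})P$. The vector $b'=(1-\frac1{2\Lambda})b$ then satisfies $P'\geq b'\nu^\top$, and $P'^jb'\geq P^jb/2$ for $j<\Lambda$.

Now put
\[
J_i=\int_{\gamma_i}^{\gamma_{i+1}}\osc(S_\gamma)\;\one[D_\gamma\text{ is }2\Lambda\text{-regular}]\,\mathrm d\gamma.
\]
Fubini's theorem and Lemma~\ref{lem:fluct} give $\E J_i=\Ot(\sqrt{\alpha_i})$. By Markov's inequality and Lemma~\ref{lem:regular}, there is $\Lambda'=\Ot(1)$ such that, with probability $1-O(1/\log n)$, every $D_{\gamma_i}$ is $\Lambda$-regular and every $J_i$ is at most $\Lambda'\sqrt{\alpha_i}$. Assume this event.

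If $\Lambda'\sqrt{\alpha_i}\geq c\Lambda^{-2}$, the trivial bound $\|D_{\gamma_{i+1}}-D_{\gamma_i}\|\leq2\Lambda$ is already $\Ot(\sqrt{\alpha_i})$. Otherwise, suppose that $\|D_\gamma-D_{\gamma_i}\|$ reaches $c\Lambda^{-2}$ at a first point of $[\gamma_i,\gamma_{i+1}]$. Up to that point $D_\gamma$ is $2\Lambda$-regular, so~\eqref{eq:derivative} bounds the distance by $J_i<c\Lambda^{-2}$, a contradiction. Thus $D_\gamma$ is $2\Lambda$-regular on the whole interval, and the distance is at most $J_i$.\qed
\end{proof}

\section{Running times over random games}\label{sec:runtime}

\subsection{Contracted value iteration}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $\Lambda$ from Lemma~\ref{lem:regular}. Suppose that $\|D\|\leq\Lambda$. The slack density in Theorem~\ref{thm:law}(iii) has an $O(\Lambda)$-Lipschitz logarithm on $[0,2]$, so it is $O(\Lambda)$ on $[0,1]$. Hence, given $x$ and the optimal edges, each other edge satisfies
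\begin{equation}\label{eq:slack}
\Pr[\text{slack}\leq y]=O(\Lambda y)\qquad\text{for all }y>0.
\end{equation}
With probability $1-O(1/\log n)$, the conclusion of Theorem~\ref{thm:stability} holds, all $D_{\gamma_i}$ are $\Lambda$-regular, and $W=O(\log n)$. We bound the running time on this event. Phase $1$ costs $\Ot(n)$, since it has $L=2$ and makes $O(\log 2W)$ attempts.

\smallskip\noindent\emph{The tolerances tried.}
Consider a phase $i\geq2$. Here $x$, $T$, slacks and optimal edges refer to $\gamma_{i-1}$. The difference between the score of an edge and the best score is within $2\eta$ of its slack, and $\eps\geq n^{-3/2}$. So $\mathcal H$ contains every edge of slack at most $\eps/2$, and no edge of slack greater than $2\eps$.

An edge that is optimal for $\gamma_i$ has slack at most $\|D_{\gamma_i}-D_{\gamma_{i-1}}\|$. Once $\eps$ is at least twice this quantity, $x_{\gamma_i}$ is the value vector of $\mathcal H$, and the test succeeds. By Theorem~\ref{thm:stability}, the tolerances tried therefore belong to a fixed set of $O(\log n)$ powers of two, all of them $\Ot(\sqrt{\alpha_i})$.

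\smallskip\noindent\emph{The cost of an attempt.}
Fix such an $\eps$. Let $\overline Q$ be the set of vertices having a non-optimal edge of slack at most $2\eps$. Then $Q\subseteq\overline Q$, and the forced moves of $\mathcal H$ follow $T$. Consequently
\begin{equation}\label{eq:cost}
\sum_{e\in\mathcal H}\frac1{\ell(e)}\leq
\sum_{e=vu\in\game}\ \sum_{0\leq j<2n}\frac{\one\bigl[v\in\overline Q,\ T^ju\in\overline Q\setminus\{v\}\bigr]}{j+1}.
\end{equation}
Condition on a regular $x$ and on the optimal edges. By~\eqref{eq:slack}, $v\in\overline Q$ has probability $O(\Lambda\eps)$. Condition also on the edges leaving $v$, which determines $T^ju$. If $T^ju\neq v$, then by independence $T^ju\in\overline Q$ still has probability $O(\Lambda\eps)$. So the right-hand side of~\eqref{eq:cost} has conditional expectation $\Ot(n\eps^2)=\Ot(n\alpha_i)$.

Multiply by $1/\alpha_i$ and by the indicator that $D_{\gamma_{i-1}}$ is $\Lambda$-regular, and sum over the $O(\log^2n)$ pairs $(i,\eps)$. The total has expectation $\Ot(n)$. By Markov's inequality and Lemma~\ref{lem:solve}, all phases together cost $\Ot(n)$, outside an event of probability $O(1/\log n)$.

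\smallskip\noindent\emph{The certificate.}
Now let $\gamma=\gamma_{i_{\max}}$, so that $n^{-3}\leq\alpha<2n^{-3}$. By~\eqref{eq:slack} and Lemma~\ref{lem:fluct}, outside an event of probability $\Ot(n^{-1/2})$, every non-optimal edge has slack greater than $n^{-3/2}$ and $T$ has a single cycle. The selected edges $e_v$ are then the optimal ones.

Averaging $w(e_v)=x(v)-\gamma x(Tv)$ over the cycle shows that $\lambda$ is the mean of $\alpha x$ on it. Hence $|\alpha x(u)-\lambda|\leq2\alpha\Lambda$ for all $u$. The vector $\psi=\phi-x$ satisfies $\psi(v)-\psi(Tv)=\alpha x(Tv)-\lambda$. Every vertex reaches a fixed vertex of the cycle within $2n$ steps, so $\osc\psi\leq8n\alpha\Lambda$. For any edge $e=vu$,
\[
w_\phi(e)-\lambda=\bigl(w(e)-D(v,u)\bigr)+\bigl(\alpha x(u)-\lambda\bigr)+\bigl(\psi(u)-\psi(v)\bigr).
\]
The last two terms are $\Ot(n^{-2})$. If $e$ is not optimal, the first has sign $-s_v$ and absolute value greater than $n^{-3/2}$. Thus $(\lambda,\phi)$ is a certificate, and $\osc\phi\leq2\Lambda+1$. Computing and checking it takes $O(n)$ operations.\qed
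\end{proof}

\subsection{Positive path iteration}

Let $\mathrm{En}^+$ be the value of the game whose outcome is the sum of the weights preceding the first negative one. PPI~\cite{CCO25} starts from $\Phi_0=0$. It obtains $\Phi_{t+1}$ by adding to $\Phi_t$ the $\mathrm{En}^+$-values for the weights $w_{\Phi_t}$; edges incident to a vertex of infinite potential have weight $\infty$.

Let $N_t$ be the set of vertices whose best $\Phi_t$-modified weight is negative. The $\mathrm{En}^+$-values vanish on $N_t$, and $N_{t+1}\subseteq N_t$~\cite[Appendix~A.2]{CCO25}. These facts do not depend on the weights being integers.

\begin{corollary}\label{cor:ppi}
Let $d\geq2$ and an admissible $f$ be fixed, and run PPI on $\game(n,d,f)$ and on its dual. With probability $1-O(1/\log n)$, one of the two runs gives every vertex potential $\infty$ within $\Ot(\sqrt n)$ iterations, and so identifies the winner.
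\end{corollary}

\begin{proof}
Let $\lambda$ be the mean-payoff value of a fixed vertex. Adding $y$ to all weights adds $y$ to $\lambda$. It changes the law of the game by $O(|y|\sqrt n)$ in total variation, because $\E\bigl|\sum_e(\ln f)'(w(e))\bigr|=O(\sqrt n)$. Hence $\Pr[|\lambda|\leq y]=O(y\sqrt n)$ for $y>0$. We may thus assume that $|\lambda|>1/(\sqrt n\log n)$ and that Theorem~\ref{thm:main} provides a certificate $(\lambda,\phi)$. Passing to the dual if necessary, let $\lambda>0$.

The $\mathrm{En}^+$-value of a vertex is at least its best modified weight. So $\Phi_{t+1}\geq B_1\Phi_t$, where $B_1$ is the undiscounted operator. Since $B_1\phi=\phi+\lambda$, monotonicity gives $\Phi_t\geq\phi-\max\phi+t\lambda$. Thus $\Phi_t$ is positive everywhere for some $t=\Ot(\sqrt n)$.

Each vertex was then outside some earlier set $N_{t'}$, so $N_t=\emptyset$. Max can now force non-negative weights forever. Almost surely no cycle has sum zero, so the next $\mathrm{En}^+$-values are all infinite.\qed
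\end{proof}

\section{Conclusion and future work}

For fixed out-degree and admissible weights, a random bipartite game can be solved exactly, with high probability, in little more than the time needed to read it. We have not optimised the power of the logarithm, and we make no claim about practical performance.

\paragraph{Other distributions.}
We used the positivity and smoothness of $f$, and our constants depend on $d$.

\begin{question}
Does Theorem~\ref{thm:main} hold for uniform weights, or with an expected running time? Is there a bound near-linear in the number of edges for all out-degrees?
\end{question}

\paragraph{Energy values.}
When Min wins, the certificate bounds the energy values by $\Ot(1)$ but does not determine them.

\begin{question}
Can the finite energy values of $\game(n,d,f)$ be computed in near-linear time?
\end{question}

\paragraph{Alternating algorithms.}
Corollary~\ref{cor:ppi} is only an upper bound, and its two runs do not interact. The alternating PPI of~\cite{CCO25} applies primal and dual steps to the same game.

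\begin{question}
Does alternating PPI solve $\game(n,d,f)$ in polylogarithmically many iterations?
\end{question}

\appendix

\section{Proof of the regularity lemma}\label{app:regular}

We prove Lemma~\ref{lem:regular}. Fix $\gamma\in[1/2,1)$ and a constant $\xi\in(0,1/4]$, to be chosen in Section~\ref{app:descent}. By Theorem~\ref{thm:law}(i), the variables $U_v=p_v^d$ are independent and uniform. So with probability $1-O(n^{-1/2})$ the following hold on each side.
\begin{enumerate}
\item[(E1)] The empirical distribution function of the $U_v$ is within $n^{-1/3}$ of the uniform one.
\item[(E2)] For all $y\geq n^{-0.9}$, at most $(1+\xi)ny$ vertices have $U_v\leq y$, and at most $(1+\xi)ny$ have $U_v\geq1-y$.
\item[(E3)] All $U_v$ are at least $n^{-3/2}$, and hence all $p_v$ are at least $n^{-3/4}$.
\item[(E4)] All weights have absolute value at most $W_0$, where $W_0=\Theta(\log n)$.
\end{enumerate}
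Property (E1) fails with probability at most $2e^{-2n^{1/3}}$ by the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart90}. Property (E2) follows from Chernoff's bound on a geometric grid of ratio $1+\xi/3$. The last two are union bounds. The rest of the proof is deterministic.

Let $p_*\in(0,1)$ be the solution of $p_*=1-p_*^d$. We use twice that
\begin{equation}\label{eq:expand}
\frac{d(1-y)}{1-y^d}>1\qquad\text{for }0<y<1.
\end{equation}

\subsection{The central values lie in a bounded interval}

Define the continuous, strictly increasing functions
\begin{align*}
a_1(t)&=\frac1n\sum_{u\in\VMin}F(t-\gamma x(u))-p_*,\\
a_2(t)&=\frac1n\sum_{u\in\VMax}F(t-\gamma x(u))-(1-p_*).
\end{align*}
Then $p_v=p_*+a_1(x(v))$ on $\VMax$, and $p_v=p_*-a_2(x(v))$ on $\VMin$. By (E1), the fraction of vertices with $x(v)\leq t$ is $(p_*+a_1(t))^d$ in $\VMax$ and $1-(p_*-a_2(t))^d$ in $\VMin$, up to an error $n^{-1/3}$.

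Let $\omega$ be a real random variable of density $f$. Since $F(t-\gamma x(u))=\Pr[x(u)\leq(t-\omega)/\gamma]$, we get for all $t$
\begin{equation}\label{eq:meanfield}
\Bigl|a_1(t)-\E\,\chi_1\bigl(a_2(\tfrac{t-\omega}\gamma)\bigr)\Bigr|\leq n^{-1/3},\qquad
\Bigl|a_2(t)-\E\,\chi_2\bigl(a_1(\tfrac{t-\omega}\gamma)\bigr)\Bigr|\leq n^{-1/3}.
\end{equation}
Here $\chi_1(y)=p_*^d-(p_*-y)^d$ on $[p_*-1,p_*]$, and $\chi_2(y)=(p_*+y)^d-p_*^d$ on $[-p_*,1-p_*]$. Both functions are increasing, $d$-Lipschitz, bounded by $1$ in absolute value, and zero at $0$.

Their derivative at $0$ is $dp_*^{d-1}$, which exceeds $1$ by~\eqref{eq:expand} at $y=p_*$. Fix $\rho>1$ and $0<\delta<\min(p_*,1-p_*)$ such that $\chi_1(y),\chi_2(y)\geq\rho y$ on $[0,\delta]$. Note that~\eqref{eq:meanfield} is preserved by the \emph{reflection} which replaces $(a_1(t),a_2(t))$ by $(-a_2(-t),-a_1(-t))$. Put $z=\min(a_1,a_2)$.

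\begin{lemma}\label{lem:slide}
There are constants $\theta,M_1>0$ such that $t_0\geq0$ and $z(t_0)\geq-\theta$ imply $z(t_0+M_1)\geq\theta$.
\end{lemma}

\begin{proof}
Let $r$ be the ramp which is $0$ on $(-\infty,0]$, equals $\delta$ on $[M,\infty)$, and is linear in between. We claim that for a large constant $M$ there is $c>0$ with
\begin{equation}\label{eq:ramp}
\rho\,\E\,r(t-\omega)\geq r(t)+c\qquad\text{for all }t\geq-1.
\end{equation}
For $t\leq M/2$ we have $r(t+y)+r(t-y)\geq2r(t)$ for all $y$, so $\E\,r(t-\omega)\geq r(t)$. On $[-1,M/2]$, the difference $\rho\,\E\,r(t-\omega)-r(t)$ is therefore at least $(\rho-1)\E\,r(-1-\omega)>0$. For $t\geq M/2$ it is at least $(\rho-1)\delta/2-\rho\delta\,\E|\omega|/M$, which is positive for large $M$. This proves~\eqref{eq:ramp}.

Put $\theta=\min(\delta/2,c/(3d))$ and choose $M'>0$ with $\Pr[\omega>M']\leq c/6$. Call a real number $\sigma$ \emph{safe} if
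\[
z(t)\geq r(t-\sigma)-\theta\qquad\text{for all }t\geq t_0.
\]
All large $\sigma$ are safe, because $z\geq-\theta$ on $[t_0,\infty)$ and $z$ eventually exceeds $\delta$.

Let $\sigma\geq t_0+M'+1$ be safe, and let $t\geq\sigma-1$. If $\omega\leq M'$, then $(t-\omega)/\gamma\geq t-\omega\geq t_0$, so both integrands in~\eqref{eq:meanfield} are at least $\rho\,r(t-\sigma-\omega)-d\theta$. If $\omega>M'$, they are at least $-1\geq\rho\,r(t-\sigma-\omega)-2$. By~\eqref{eq:ramp},
\[
z(t)\geq r(t-\sigma)+c-d\theta-2\Pr[\omega>M']-n^{-1/3}\geq r(t-\sigma).
\]
It follows that $\sigma-h$ is safe, where $h=\min(1,\theta M/\delta)$. For $t\geq\sigma-1$ this holds because $r$ is $(\delta/M)$-Lipschitz, and for smaller $t$ because $r(t-\sigma+h)=0$.

Repeating this step gives a safe $\sigma\leq t_0+M'+1$. With $M_1=M+M'+1$ we obtain $z(t_0+M_1)\geq\delta-\theta\geq\theta$.\qed
\end{proof}

\begin{lemma}\label{lem:centre}
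There are constants $\theta',K_0>0$, independent of $\xi$, and a number $t_*$ with $\alpha|t_*|\leq K_0$, such that $|p_v-p_*|<\theta'$ implies $|x(v)-t_*|\leq K_0$.
\end{lemma}

\begin{proof}
Choose $M_2>0$ with $\Pr[\omega>M_2]\leq\theta/8$, and put $\theta'=\theta/(2d)$ and $K_0=M_1+2M_2$. It suffices to find $t_*$ with $\alpha|t_*|\leq K_0$ such that $a_1$ and $a_2$ are both at most $-\theta'$ at $t_*-K_0$, and both at least $\theta'$ at $t_*+K_0$.

If $|a_1(0)|,|a_2(0)|\leq\theta$, then Lemma~\ref{lem:slide} and its reflection show that $t_*=0$ works. Otherwise, after a reflection if necessary, $z(0)<-\theta$. Let $t_*>0$ satisfy $z(t_*)=-\theta$. Then $z(t_*+M_1)\geq\theta$.

Say that $a_1(t_*)=-\theta$; the case of $a_2$ is the same. Put $t'=(t_*-M_2)/\gamma$. By~\eqref{eq:meanfield} and monotonicity,
\[
-\theta\geq\chi_1(a_2(t'))-2\Pr[\omega>M_2]-n^{-1/3}.
\]
Hence $\chi_1(a_2(t'))\leq-\theta/2$, and so $a_2(t')\leq-\theta'$. Since $\gamma\geq1/2$, we have $t'\geq t_*-2M_2$, which gives the required bounds at $t_*-K_0$. Finally, $a_2(t')<0<a_2(t_*+M_1)$ gives $t'<t_*+M_1$, and therefore $\alpha t_*\leq M_1+M_2$.\qed
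\end{proof}

Let $Z=\{v:|p_v-p_*|<\theta'\}$. By (E1) it has $\Omega(n)$ vertices on each side. We have
\begin{equation}\label{eq:Dcentre}
D(v,u)=(x(v)-t_*)-\gamma(x(u)-t_*)+\alpha t_*,
\end{equation}
so $|D(v,u)|\leq3K_0$ for $v,u\in Z$. Consequently
\begin{equation}\label{eq:minor}
P(v,u)\geq\frac{f(3K_0)}{nf(0)}\qquad\text{for }v\in Z\text{ and }u\in Z\cap V^v.
\end{equation}

\subsection{The chain reaches the centre quickly}\label{app:descent}

For a set $R$ of vertices we write $P(v,R)=\sum_{u\in R}P(v,u)$.

\begin{lemma}\label{lem:descent}
For a suitable constant $\xi$, there are a constant $c>0$ and an integer $j_0=O(\log\log n)$ such that $P^{j_0}(v,Z)\geq c^{j_0}$ for all $v$.
\end{lemma}

\begin{proof}
Put $\beta=1-2\xi$. Define intervals $[l_j,h_j]$ by $l_0=n^{-3/4}$, $h_0=1$ and
\[
h_{j+1}=(1-\beta l_j)^{1/d},\qquad l_{j+1}=\max\bigl\{l_0,\ (\beta(1-h_j))^{1/d}\bigr\}.
\]
By induction they all contain $I_*=[\beta^{1/d}p_*,(1-\beta p_*)^{1/d}]$, which is a neighbourhood of $p_*$. Let $R_j=\{v:p_v\in[l_j,h_j]\}$. By (E3), $R_0=V$.

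\smallskip\noindent\emph{The intervals shrink.}
We have $1-h_{j+1}\geq\beta l_j/d$, and so $l_{j+2}\geq(l_j/(4d))^{1/d}$. After $O(\log\log n)$ steps, therefore, $l_j\geq1/(12d)$ and $1-h_j\geq1/(24d^2)$, whatever the value of $\xi$.

The recursion is monotone for inclusion of intervals, and omitting the maximum with $l_0$ only enlarges them. With this omission and $\xi=0$, it sends an interval to its image under $\iota(y)=(1-y)^{1/d}$. In the coordinate $\ln(y/(1-y))$, the inverse map $y\mapsto1-y^d$ has absolute derivative $d(1-y)/(1-y^d)$. By~\eqref{eq:expand}, $\iota$ strictly decreases distances in this coordinate, so its iterates converge to $p_*$.

A constant number of further steps thus sends $[1/(12d),1-1/(24d^2)]$ into $(p_*-\theta',p_*+\theta')$. By continuity this remains true for a small constant $\xi>0$, which we now fix. Hence $R_{j_0}\subseteq Z$ for some $j_0=O(\log\log n)$.

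\smallskip\noindent\emph{One-sided bounds.}
It remains to prove $P(v,R_{j+1})\geq c$ for $v\in R_j$. Below, $u$ ranges over $V^v$. Put $y(u)=s_ux(u)$, and likewise for $v$. Then $s_vD(v,u)=y(v)+\gamma y(u)$, and $p_u$ is an increasing function of $y(u)$.

Consider the weights $F(y(v)+\gamma y(u))$. They are at most $1$ and sum to $np_v$. The row $P(v,\cdot)$ is obtained by multiplying them by $f/F$, which is nonincreasing in $y(u)$, and normalising. This cannot increase the relative mass of a set of the form $R=\{u:p_u>q\}$. So $P(v,R)\leq|R|/(np_v)$ for such a set. In the same way, using $1-F$, a set $R=\{u:p_u<q\}$ has $P(v,R)\leq|R|/(n(1-p_v))$.

Since $l_j\leq p_v\leq h_j$ and $(1+\xi)\beta\leq1-\xi$, property (E2) now gives
\begin{equation}\label{eq:onesided}
P(v,\{u:p_u\leq h_{j+1}\})\geq\xi,\qquad P(v,\{u:p_u\geq l_{j+1}\})\geq\xi.
\end{equation}
Here (E2) applies because $l_j$, and $1-h_j$ for $j\geq1$, are $\Omega(n^{-3/4})$. When $l_{j+1}=l_0$, which includes $j=0$, the second bound follows from (E3) instead.

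\smallskip\noindent\emph{Both bounds together.}
Let $Z'=\{u\in Z\cap V^v:p_u\in I_*\}$. Then $Z'\subseteq R_{j+1}$, and $|Z'|\geq c'n$ for a constant $c'>0$ by (E1). Recall that $f$ is even and nonincreasing on $[0,\infty)$. There are three cases.
\begin{itemize}
\item Suppose that $y(v)+\gamma y(u)\geq0$ throughout $Z'$. Then a vertex with $p_u>h_{j+1}$ is no more likely than any vertex of $Z'$. These vertices have total probability at most $P(v,Z')/c'$, so the second bound of~\eqref{eq:onesided} gives $P(v,R_{j+1})\geq\xi/(1+1/c')$.
\item If $y(v)+\gamma y(u)\leq0$ throughout $Z'$, the same argument applies with the first bound.
\item Otherwise both signs occur. By Lemma~\ref{lem:centre}, $|y(v)+\gamma y(u)|\leq2K_0$ on $Z'$, so $P(v,Z')\geq c'f(2K_0)/f(0)$.\qed
\end{itemize}
\end{proof}

\subsection{End of the proof}

Let $\nu$ be uniform on $Z\cap\VMin$. Let $b$ be a small positive constant on $Z\cap\VMax$ and zero elsewhere. By~\eqref{eq:minor}, $P\geq b\nu^\top$. By Lemma~\ref{lem:descent} and~\eqref{eq:minor}, every entry of $P^{j_0}b+P^{j_0+1}b$ is $\Omega(c^{j_0})=(\log n)^{-O(1)}$. This gives~\eqref{eq:regular} for some $\Lambda=\Ot(1)$.

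It remains to bound $D$. By (E4), $|D(v,Tv)|\leq W_0$ for all $v$. By log-concavity there is $W_1=O(\log n)$ with $f(W_1)\leq n^{-2}f(W_0)$. So from any $v$, the chain moves to a vertex $u$ with $|D(v,u)|>W_1$ with probability at most $1/n$. Since $j_0/n<c^{j_0}$, every vertex is joined to $Z$ by $j_0$ steps that all have $|D|\leq W_1$.

Along such a step, \eqref{eq:Dcentre} gives $|x(v)-t_*|\leq|x(u)-t_*|+W_1+K_0$. Hence $|x(v)-t_*|=O(j_0\log n)$ for all $v$, and~\eqref{eq:Dcentre} yields $\|D\|=\Ot(1)$. This proves Lemma~\ref{lem:regular}.\qed

\section{Proof of the fluctuation lemma}\label{app:fluct}

We prove Lemma~\ref{lem:fluct}. Fix $x$, $b$ and $\nu$ as in~\eqref{eq:regular}. The law of $T$ is given by Theorem~\ref{thm:law}(ii).

\subsection{Splitting the optimal moves}

Put $P_0=P-b\nu^\top$. The product law $\prod_vP(v,t(v))$ can be sampled in two stages.
\begin{enumerate}
\item Independently, each vertex $v$ is either \emph{marked}, with probability $b(v)$, or given the successor $u$, with probability $P_0(v,u)$. This defines a partial map $T_0$, undefined on the marked vertices, with $\E T_0=P_0$.
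\item Each marked vertex independently draws its successor from $\nu$. We write $\E'$ and $\Pr'$ for this stage.
\end{enumerate}
Call a cycle of $T$ \emph{old} if it is a cycle of $T_0$, and \emph{new} otherwise. By~\eqref{eq:det}, $\det(\Id-\gamma T)=\det(\Id-\gamma T_0)\,\Delta$, where $\Delta$ is the product of $1-\gamma^{|C|}$ over the new cycles.

Let $\mu$ be the law of $T_0$ reweighted by $\det(\Id-\gamma T_0)/\det(\Id-\gamma P_0)$. It is a probability measure by multilinearity. For any function $Y\geq0$ of the outcome,
\begin{equation}\label{eq:tilt}
\E[Y\mid x]=\frac{\E_\mu\E'[\Delta Y]}{\E_\mu\E'[\Delta]}.
\end{equation}

\begin{lemma}\label{lem:firststage}
There is an integer $K=\Ot(1)$ with the following property. Call $T_0$ \emph{short} if each of its simple paths has at most $K$ vertices. Then $\mu(T_0\text{ is not short})\leq n^{-10}$, and for $i=1,2$,
\[
\mu(T_0\text{ is short and has at least }i\text{ cycles})=\Ot(\alpha^i).
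\]
\end{lemma}

\begin{proof}
By~\eqref{eq:regular}, the chain $P$ restarts at least $1/\Lambda$ times in expectation during $\Lambda$ steps. It restarts at most $\Lambda$ times, so it does so at least once with probability at least $\Lambda^{-2}$. That is, $P_0^\Lambda\one\leq(1-\Lambda^{-2})\one$.

If $v$ and $v'$ are on the same side and $|x(v)-x(v')|\leq1/\Lambda$, their rows in $P$ agree up to a constant factor. Since $\osc x\leq2\Lambda$, the rows fall into $O(\Lambda^2)$ such classes. Hence $\sum_u\max_vP(v,u)=O(\Lambda^2)$. Using $P_0^k(u,u)\leq(P_0^{k-1}\one)(u)\max_vP(v,u)$, we get
\[
\tau:=\sum_{k\geq1}\tr P_0^k=O(\Lambda^5).
\]
So the function $\ln\det(\Id-yP_0)=-\sum_{k\geq1}y^k\tr(P_0^k)/k$ has derivative in $[-\tau,0]$ for $y\in[0,1]$. In particular, $\mu$ has density at most $e^\tau$ with respect to the product law.

Under the product law, a simple path with $K$ edges starts at $v$ with probability at most $(P_0^K\one)(v)$. Thus $T_0$ fails to be short with $\mu$-probability at most $2ne^\tau(1-\Lambda^{-2})^{\lfloor K/\Lambda\rfloor}$. This is at most $n^{-10}$ for a suitable $K=\Ot(1)$, which we take to be at least $\tau$.

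The second claim is trivial if $\alpha>1/K$. Otherwise let $\gamma'=1-1/K\leq\gamma$. By~\eqref{eq:det} and multilinearity,
\[
\E_\mu\prod_{C\text{ old}}\frac{1-\gamma'^{|C|}}{1-\gamma^{|C|}}
=\frac{\det(\Id-\gamma'P_0)}{\det(\Id-\gamma P_0)}\leq e^{\tau/K}\leq e.
\]
Every factor is at least $1$. If $|C|\leq K$, its numerator is at least $|C|/(2K)$ and its denominator is at most $\alpha|C|$. Markov's inequality gives the bound $e\,(2K\alpha)^i$.\qed
\end{proof}

We now fix $T_0$ and study the second stage. If the $T_0$-path from $u$ ends at a marked vertex, let $z(u)$ be that vertex, and let $\ell(u)\geq1$ be the number of vertices on the path. Otherwise $z(u)$ is undefined.

Let $J$ be a set of marked vertices. We use the following notation.
\begin{itemize}
\item $A_J$ is the set of $u$ such that $z(u)$ is defined and lies outside $J$, and $q_J=1-\nu(A_J)$.
\item $\Delta_J$ is the product of $1-\gamma^{|C|}$ over the new cycles avoiding $J$.
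\item $\mathcal N_J$ is the event that no new cycle avoids $J$.
\item $H_J$ is the largest number of distinct marked vertices that a $T$-path visits before meeting $J$, or in total if it never meets $J$.
\end{itemize}
None of these depends on the successors drawn in $J$.

\begin{lemma}\label{lem:secondstage}
We always have $\E'\Delta\geq\alpha$. If $T_0$ is short, then for every $J$,
\[
\E'\bigl[\Delta_J(1-\one_{\mathcal N_J})\bigr]\leq\alpha K,\qquad
\E'\bigl[H_J\one_{\mathcal N_J}\bigr]=O(\log n).
\]
\end{lemma}

\begin{proof}
Define a matrix $M$ indexed by the marked vertices outside $J$. If such a vertex draws $u\in A_J$, its row has the entry $\gamma^{\ell(u)}$ in column $z(u)$ and zeros elsewhere. Otherwise its row is zero. As in~\eqref{eq:det}, $\Delta_J=\det(\Id-M)$. The rows of $M$ are independent and have the same mean, so $\E'M$ has rank at most one, and
\[
\E'\Delta_J=\det(\Id-\E'M)=1-\sum_{u\in A_J}\nu(u)\gamma^{\ell(u)}.
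\]
Taking $J=\emptyset$ gives $\E'\Delta\geq\alpha$. The same identity with $1$ in place of $\gamma$ gives $\Pr'[\mathcal N_J]=q_J$. Since $\Delta_J=1$ on $\mathcal N_J$, the first expectation in the statement equals $\sum_{u\in A_J}\nu(u)(1-\gamma^{\ell(u)})\leq\alpha K$.

For the second, we may assume $q_J>0$. Along a path, each newly met marked vertex outside $J$ draws a fresh successor. This successor lies outside $A_J$ with probability $q_J$, and then the count stops. So $\Pr'[H_J>h]\leq2n(1-q_J)^h$. With $h=\lceil3\ln n/q_J\rceil$, the expectation is at most $hq_J+4n^2e^{-hq_J}=O(\log n)$.\qed
\end{proof}

By~\eqref{eq:tilt} and Lemma~\ref{lem:secondstage},
\begin{equation}\label{eq:upper}
\E[Y\mid x]\leq L\,\E_\mu\E'[\Delta Y]\qquad\text{for }Y\geq0.
\end{equation}
We always have $\Delta\leq1$, $\osc S\leq2\Lambda L$ and $L\leq n^3$. So an event of probability $O(n^{-10})$ under $\mu$ and $\Pr'$ contributes $\Ot(n^{-4})$ to either quantity in Lemma~\ref{lem:fluct}, and can be ignored. In particular we assume from now on that $T_0$ is short.

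Subtracting a constant from $x$ in the definition of $S$ does not change $\osc S$. We therefore compute $S$ from $\bar x=x-m$, where $m\in[\min x,\max x]$ may depend on $T_0$. Then $\|\bar x\|\leq2\Lambda$ and $\|S\|\leq2\Lambda L$. If $T^tv=o$, then
\begin{equation}\label{eq:difference}
S(v)-S(o)=\sum_{j<t}\gamma^j\bar x(T^jv)-(1-\gamma^t)S(o).
\end{equation}

\subsection{Outcomes with an old cycle}

Suppose first that $T$ has an old cycle and at least one other cycle. Two old cycles have $\mu$-probability $\Ot(\alpha^2)$. One old cycle has $\mu$-probability $\Ot(\alpha)$, and an additional new cycle contributes a factor $\alpha K$ by Lemma~\ref{lem:secondstage} with $J=\emptyset$. By~\eqref{eq:upper}, these outcomes have probability $\Ot(\alpha)$ given $x$. They contribute $\Ot(\alpha)\cdot2\Lambda L=\Ot(1)$ to $\E[\osc S\mid x]$.

Suppose next that $T$ has a single cycle, which is old. Fix a vertex $o$ on it. Every vertex reaches $o$ in $t\leq K(H_\emptyset+1)$ steps, and~\eqref{eq:difference} gives $|S(v)-S(o)|\leq4\Lambda t$. The event $\mathcal N_\emptyset$ holds. By~\eqref{eq:upper} and Lemmas~\ref{lem:firststage} and~\ref{lem:secondstage}, these outcomes contribute $L\cdot\Ot(\alpha)\cdot\Ot(1)=\Ot(1)$.

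\subsection{Outcomes without an old cycle}

Fix a short, acyclic $T_0$. Then $z(u)$ is defined for all $u$, and $\ell(u)\leq K$. Put
\[
\Gamma(u)=\sum_{j<\ell(u)}\gamma^j\,\bar x(T_0^ju),
\]
and choose $m$ so that $\sum_u\nu(u)\Gamma(u)=0$. This $m$ is a weighted average of the values, so it lies in $[\min x,\max x]$. We have $|\Gamma(u)|\leq2\Lambda K$.

\paragraph{Cancellation.}
Given a starting vertex $u_0$, define $z_i=z(u_i)$, $u_{i+1}=T(z_i)$ and $t_i=\ell(u_0)+\dots+\ell(u_{i-1})$. Thus $u_i=T^{t_i}u_0$ and $i\leq t_i\leq Ki$. Let $i_*$ be the first index at which $z_i$ repeats an earlier term. Put
\[
\Sigma_i=\sum_{j<i}\gamma^{t_j}\Gamma(u_j),\qquad\text{so that}\qquad S(u_0)=\Sigma_i+\gamma^{t_i}S(u_i).
\]
For $j\geq1$, the event $j\leq i_*$ is determined by $u_0,\dots,u_{j-1}$, and on this event $u_j$ is a fresh sample from $\nu$. So the variables $\one[j\leq i_*]\gamma^{t_j}\Gamma(u_j)$, $j\geq1$, are martingale differences under $\Pr'$, bounded by $2\Lambda K\gamma^j$. We have $\sum_{j<i}\gamma^{2j}\leq\min(i,L)$. By Azuma's inequality and a union bound, outside an event of $\Pr'$-probability $n^{-10}$,
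\begin{equation}\label{eq:azuma}
|\Sigma_i|\leq\Lambda_1\sqrt{\min(i,L)}\qquad\text{for all }u_0\text{ and all }i\leq i_*,
\end{equation}
where $\Lambda_1=O(\Lambda K\sqrt{\log n})$. We bound $\osc S$ assuming~\eqref{eq:azuma}.

\paragraph{A bound in terms of cycles.}
For a cycle $C$, let $J(C)$ be its set of marked vertices and put $k(C)=|J(C)|$. Call the successors of these vertices the \emph{entries} of $C$. Starting from an entry $u_0=o$, we have $i_*=k=k(C)$ and $u_k=o$. Since $1-\gamma^{t_k}\geq1-\gamma^k\geq\alpha\min(k,L)/2$, we get
\begin{equation}\label{eq:entry}
|S(o)|=\frac{|\Sigma_k|}{1-\gamma^{t_k}}\leq\frac{2\Lambda_1L}{\sqrt{\min(k,L)}}.
\end{equation}
Now let $u_0$ be any vertex whose path ends in $C$. Each entry $o$ of $C$ equals $u_i$ for some $i\leq i_*$, and $i_*\leq H_{J(C)}+k$. By~\eqref{eq:azuma} and~\eqref{eq:entry},
\begin{align*}
|S(u_0)|&\leq\frac{3\Lambda_1L}{\sqrt{\min(k,L)}},\\
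|S(u_0)-S(o)|&\leq\Lambda_1\sqrt L+\alpha K\,(H_{J(C)}+k)\,|S(o)|.
\end{align*}
We use the second inequality when $T$ has a single cycle and this cycle has $k<L$. In all other cases we use the first. This gives $\osc S\leq\Ot(\sqrt L)+\Ot(1)\cdot Y$, where
\[
Y=\sum_{C:\ k(C)<L}\frac{L\,(1-\one_{\mathcal N_{J(C)}})+H_{J(C)}\one_{\mathcal N_{J(C)}}}{\sqrt{k(C)}}.
\]

\paragraph{Summing over cycles.}
A possible cycle with $k$ marked vertices is specified by the sequence $(u_1,\dots,u_k)$ of its entries, up to its $k$ rotations. It is present with $\Pr'$-probability $\prod_i\nu(u_i)$. So these probabilities sum to at most $1/k$.

Condition on the presence of such a cycle $C$, and let $J=J(C)$. The successors of the marked vertices outside $J$ are still independent samples from $\nu$, and
\[
\Delta=(1-\gamma^{|C|})\,\Delta_J\leq\alpha Kk\,\Delta_J.
\]
By Lemma~\ref{lem:secondstage},
\[
\E'[\Delta Y]\leq\sum_{1\leq k<L}\frac1k\cdot\alpha Kk\cdot\frac{L\alpha K+O(\log n)}{\sqrt k}=\Ot(\alpha\sqrt L).
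\]
By~\eqref{eq:upper}, the outcomes without an old cycle thus contribute $\Ot(\sqrt L)$ to $\E[\osc S\mid x]$. Together with the previous subsection, this proves the first bound of Lemma~\ref{lem:fluct}.

The same count gives
\[
\E'\bigl[\Delta\,\one[T\text{ has at least two cycles}]\bigr]\leq\sum_{1\leq k\leq2n}\frac1k\cdot\alpha Kk\cdot\alpha K=\Ot(\alpha^2n).
\]
Applying~\eqref{eq:upper}, and adding the probability $\Ot(\alpha)$ found in the previous subsection, proves the second bound.\qed

\end{document}
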